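\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{bound}{Bound}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Gaff}{\Gamma_{\mathrm{aff}}}
\newcommand{\Gcon}{\Gamma_{\mathrm{con}}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\supp}{\operatorname{supp}}
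\newcommand{\dist}{\operatorname{dist}}

\title{Local and Global Hoffman Bounds for the LASSO\\ on Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hoffman bound for the LASSO converts the residual of the optimality conditions into a distance to the solution set. Chaudhry, Monod and Yano recently evaluated the constant in such a bound, within a factor $\sqrt3$, on one active set of at most $n$ columns of a design in general position. We remove these restrictions in two steps. First, we give an explicit upper bound for every design and every feasible active set. It contains one new term, which measures non-uniqueness and enters additively. On the equicorrelation set and for almost every response, the bound is tight within the same factor $\sqrt3$, and we find the linear regularity constant exactly. This answers a question left open by those authors. Second, we prove an error bound that holds across all active sets at once. It assumes only that the \emph{lengths} of the columns are slightly random; their directions may be arbitrary. If the lengths fluctuate at relative scale $1/L$, then the inverse active curvature and the global primal constant are of order at most $L\|y\|^2/(n\lambda^2)$, whatever the number of features. No restricted eigenvalue, incoherence or sparsity condition is used, and the tail bound for the curvature is asymptotically exact. Noise in the response cannot play the same role: we construct designs in general position whose Hoffman constant is at least $2^{n-2}$ with high probability under Gaussian noise.
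\end{abstract}

\section{Introduction}

The Hoffman constant of a polyhedral system is the largest ratio between the distance of a point to the solution set and its residual~\citep{hoffman}. For $\ell_1$-regularized least squares (the LASSO), constants of this type determine how fast first-order methods converge and what a small Karush--Kuhn--Tucker (KKT) residual certifies~\citep{bolte,zhouso}. Their finiteness is classical, but their size is hard to determine.

Chaudhry, Monod and Yano~\citep{cmy} obtained an explicit answer on a fixed active set $\Ac$. The Euclidean constant is governed by the active curvature $\|G_{\Ac\Ac}^{-1}\|$ and the interaction $\|G_{\Ac^c\Ac}G_{\Ac\Ac}^{-1}\|$, where $G$ is the Gram matrix. Their result has three restrictions. The active block must be invertible, and they list the singular case as an open problem. The bound concerns one active set, so it does not apply to an iterate with a different support. Finally, the two terms are controlled only under further conditions on the design, such as a restricted eigenvalue (RE) condition.

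This paper addresses all three. Theorem~\ref{thm:local} shows that, for every design and every feasible active set, the constant $H$ of the full KKT system satisfies
\begin{equation}
H^2\le \|G_{\Ac\Ac}^\dagger\|^2+\frac{1+\|G_{\Ac^c\Ac}G_{\Ac\Ac}^\dagger\|^2}{\lambda^2}+\Theta_\Ac^2 .
\end{equation}
The term $\Theta_\Ac$ is explicit and vanishes when $G_{\Ac\Ac}$ is invertible. For almost every response, on the active set that describes the whole solution set, the right side is at most $3H^2$.

Theorem~\ref{thm:global} removes the other two restrictions. General position is usually justified by assuming that the design has a continuous distribution. We show that a quantitative form of this assumption, imposed only on the column lengths, gives much more. With probability at least $1-\delta$,
\begin{equation}\label{eq:intro}
\|G_{\hat\Ac\hat\Ac}^{-1}\|\le \frac{L}{\delta}\,\frac{\|y\|^2}{4n\lambda^2}
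\qquad\text{and}\qquad
\|\beta-\hat\beta\|\le\Big(\frac L\delta+3\Big)\frac{\|y\|^2}{2n\lambda^2}\,\dist(0,\partial F(\beta))
\end{equation}
for every $\beta$ with $F(\beta)\le F(0)$, sparse or not. Here $F$ is the LASSO objective, $\hat\Ac$ is the support of its minimizer $\hat\beta$, and $1/L$ is the relative spread of the lengths. Neither the column directions nor the number of features appears in these constants. The theorem also covers the ordinary LASSO under Gaussian perturbation of any design and under independent sampling from a smooth density.

Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:abstract} proves an additive decomposition for general polyhedral systems, and Section~\ref{sec:lasso} applies it to the LASSO. Section~\ref{sec:global} proves the global bound and discusses its tightness. Section~\ref{sec:other} treats other losses and nonseparable penalties. Section~\ref{sec:discussion} lists what remains open. The lower-bound constructions are in the appendices.

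\section{Background and Related Work}\label{sec:background}

Unmarked norms are Euclidean or spectral, and an empty matrix has norm zero. We write $M^\dagger$ for the pseudoinverse, $\circ$ for the entrywise product, and $[d]=\{1,\dots,d\}$. Absolute values and positive parts of vectors are entrywise.

\subsection{The LASSO and Its KKT System}

\begin{problem}[The LASSO estimator; \citep{tibshirani96}]
Given $A\in\R^{n\times d}$ with columns $a_j$, a response $y\in\R^n$ and $\lambda>0$, minimize
\begin{equation}
F(\beta)=\frac1{2n}\|A\beta-y\|^2+\lambda\|\beta\|_1 .
\end{equation}
\end{problem}

Put $G=A^\top A/n$ and $F^*=\min F$. A vector $\beta$ is optimal if and only if $G\beta+\lambda g=A^\top y/n$ for some $g\in\partial\|\beta\|_1$. All solutions have the same fit $A\hat\beta$, the same $\ell_1$ norm and the same subgradient $\hat g$~\citep{tibshirani13}. The \emph{equicorrelation set} is $\Ec=\{j:|\hat g_j|=1\}$.

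Fix $\Ac\subseteq[d]$ and signs $\sigma\in\{\pm1\}^\Ac$. As in~\citep{cmy}, let $\Gamma_\Ac$ be the set of $z=(\beta_\Ac,g_{\Ac^c})$ satisfying
\begin{equation}\label{eq:kkt}
\underbrace{\begin{pmatrix}G_{\Ac\Ac}&0\\ G_{\Ac^c\Ac}&\lambda I\end{pmatrix}}_{M_\Ac}z
=\begin{pmatrix}A_\Ac^\top y/n-\lambda\sigma\\ A_{\Ac^c}^\top y/n\end{pmatrix},
\qquad -\sigma\circ\beta_\Ac\le0,\qquad \pm g_{\Ac^c}\le\mathbf 1 .
\end{equation}
We call $\Ac$ \emph{feasible} if $\Gamma_\Ac\ne\emptyset$. This forces $\Ac\subseteq\Ec$ and $\sigma=\hat g_\Ac$. The polyhedron $\Gamma_\Ec$ describes the entire solution set.

\subsection{Hoffman Constants in the Invertible Case}

\begin{definition}[Hoffman and linear regularity constants]
Let $\Gaff=\{z:Mz=b\}$ and $\Gcon=\{z:Cz\le c\}$ have nonempty intersection $\Gamma$. Put $\Res(x)=\|(Mx-b,[Cx-c]_+)\|$. Then $H(\Gamma)$ and $\tau(\Gamma)$ are the least constants such that, for all $x$,
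\begin{equation}
\dist(x,\Gamma)\le H(\Gamma)\Res(x),\qquad
\dist(x,\Gamma)\le\tau(\Gamma)\max\{\dist(x,\Gaff),\dist(x,\Gcon)\}.
\end{equation}
\end{definition}

Suppose that any $n$ or fewer columns of $A$ are independent and that $|\Ac|\le n$. The central result of~\citep[Bounds 2 and 3]{cmy} is that the affine part of \eqref{eq:kkt} satisfies
\begin{equation}\label{eq:cmy}
\max\Big\{\|G_{\Ac\Ac}^{-1}\|,\frac1\lambda,\frac{\|G_{\Ac^c\Ac}G_{\Ac\Ac}^{-1}\|}{\lambda}\Big\}
\le H(\Gaff)\le
\Big(\|G_{\Ac\Ac}^{-1}\|^2+\frac{1+\|G_{\Ac^c\Ac}G_{\Ac\Ac}^{-1}\|^2}{\lambda^2}\Big)^{1/2}.
\end{equation}
The full system is handled there by the product bound
\begin{equation}\label{eq:product}
H(\Gamma_\Ac)\le\tau(\Gamma_\Ac)\max\{H(\Gaff),1\},
\end{equation}
with $\tau=1$ when $M_\Ac$ is invertible. Bounding $\tau$ for singular $M_\Ac$ is the first open problem in~\citep[Section 8]{cmy}.

\subsection{Error Bounds, Genericity and Random Perturbation}

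General dual characterizations of Hoffman constants are given by Az\'e and Corvellec~\citep{aze} and by Pe\~na, Vera and Zuluaga~\citep{pvz}, who also relate them to condition measures defined through column bases~\citep{pvzchi}. Regularity constants of intersections are related to angles between normal cones in~\citep{klt}. Section~\ref{sec:abstract} uses this dual method. Its contribution is the additive two-sided form of the bound.

For the LASSO, error bounds on level sets hold for every design~\citep{zhouso}. The explicit version of Bolte et al.~\citep{bolte} is expressed through the Hoffman constant of an auxiliary system. Lipschitz properties of the solution map are studied in~\citep{berk,meng}. Under RE-type conditions, Agarwal, Negahban and Wainwright~\citep{agarwal} obtain fast global rates up to the statistical tolerance.

Quadratic growth under almost every linear perturbation is known in qualitative form~\citep{bdl}. Quantitative results belong to smoothed analysis. Li and Singer~\citep{lisinger} bound the length of the LASSO path, and Anagnostides and Sandholm~\citep{as} obtain error bounds for matrix games. Both perturb every entry of the matrix. Kelner and Spielman~\citep{ks} bound shadow sizes after perturbing only the right-hand side of a linear program, which is the dual picture of perturbing column lengths. Random rescaling of LASSO columns was proposed by Meinshausen and B\"uhlmann~\citep{mb} for variable selection. We know of no earlier bound of the form \eqref{eq:intro}.

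\section{Explicit Hoffman Bounds without Uniqueness}\label{sec:abstract}

In this section $\Gcon$ is any polyhedron, not necessarily separable, and $M\neq0$. Let $\Pi=I-M^\dagger M$ be the projector onto the kernel of $M$. For $z\in\Gamma$, let $J(z)$ index the inequalities that are tight at $z$.

\begin{definition}[Admissible multipliers]\label{def:adm}
Let $\Nc$ be the set of nonzero $\nu\ge0$ whose support lies in $J(z)$ for some $z\in\Gamma$ and indexes linearly independent rows of $C\Pi$. Define $\vartheta\in(0,\pi/2]$ and $\Theta$ by
\begin{equation}
\sin\vartheta=\min_{\nu\in\Nc}\frac{\|\Pi C^\top\nu\|}{\|C^\top\nu\|},\qquad
\Theta=\max_{\nu\in\Nc}\frac{(\|\nu\|^2+\|M^{\dagger\top}C^\top\nu\|^2)^{1/2}}{\|\Pi C^\top\nu\|}.
\end{equation}
If $\Nc=\emptyset$, set $\vartheta=\pi$ and $\Theta=0$. The system is \emph{nondegenerate} if, for every $z\in\Gamma$, the rows of $C\Pi$ indexed by $J(z)$ are linearly independent.
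\end{definition}

The extrema are attained because $\Nc\cup\{0\}$ is a finite union of closed cones.

\begin{proposition}[Additive decomposition]\label{prop:additive}
Every system with $\Gamma\ne\emptyset$ satisfies
\begin{equation}
H(\Gamma)\le(\|M^\dagger\|^2+\Theta^2)^{1/2},\qquad \tau(\Gamma)\le\frac1{\sin(\vartheta/2)} .
\end{equation}
If the system is nondegenerate, then $H(\Gamma)\ge\max\{\|M^\dagger\|,\Theta\}$ and $\tau(\Gamma)=1/\sin(\vartheta/2)$.
\end{proposition}

\begin{proof}
\emph{Upper bounds.} Let $z$ be the projection of $x\notin\Gamma$ onto $\Gamma$, and put $\xi=x-z$. Then $\xi$ lies in the normal cone
\begin{equation}\label{eq:normal}
\range M^\top+\{C^\top\nu:\nu\ge0,\ \supp\nu\subseteq J(z)\}.
\end{equation}
Apply $\Pi$ and Carath\'eodory's theorem for cones. This gives $\nu\in\Nc\cup\{0\}$, supported in $J(z)$, such that $q=C^\top\nu$ satisfies $\Pi q=\Pi\xi$. Hence $a=\xi-q\in\range M^\top$, and
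\begin{equation}
\|\xi\|^2=\langle a,\xi\rangle+\langle q,\xi\rangle
=\langle M^{\dagger\top}a,Mx-b\rangle+\langle\nu,Cx-c\rangle
\le\|(M^{\dagger\top}a,\nu)\|\Res(x).
\end{equation}
Write $(M^{\dagger\top}a,\nu)=(M^{\dagger\top}\xi,0)+(-M^{\dagger\top}q,\nu)$. Its norm is at most
\[
\|M^\dagger\|\,\|(I-\Pi)\xi\|+\Theta\|\Pi\xi\|\le(\|M^\dagger\|^2+\Theta^2)^{1/2}\|\xi\|,
\]
which bounds $H$.

Since $a$ is normal to $\Gaff$ and $q$ is normal to $\Gcon$ at $z$, we also have
$\|\xi\|^2\le\|a\|\dist(x,\Gaff)+\|q\|\dist(x,\Gcon)$. The definition of $\vartheta$ gives
\[
\|\xi\|^2\ge\|a\|^2+\|q\|^2-2\cos\vartheta\,\|a\|\|q\|\ge\sin^2(\vartheta/2)\,(\|a\|+\|q\|)^2 .
\]
These two inequalities bound $\tau$.

\emph{Lower bounds.} Fix $z\in\Gamma$ and put $J=J(z)$. By nondegeneracy, for any $p\in\range M^\top$ and $\eta\in\R^J$ there is a vector $\xi$ with
\begin{equation}
(I-\Pi)\xi=p,\qquad C_J\xi=\eta .
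\end{equation}
We consider $x=z+t\xi$ with $t>0$ so small that the other inequalities remain strict.

The choice $p=0$, $\eta=-\mathbf 1$ gives a point of $\Gamma$ at which all inequalities are strict. Near that point the residual is that of the affine system. Since $\dist(\cdot,\Gamma)\ge\dist(\cdot,\Gaff)$, we get $H\ge\|M^\dagger\|$. If $\Nc=\emptyset$ we are done, because $\tau\ge1$ always holds.

Otherwise, take $\nu\in\Nc$ supported in $J(z)$, and put $q=C^\top\nu$. For any $a\in\range M^\top$, the nonzero vector $a+q$ lies in \eqref{eq:normal}. Therefore
\begin{equation}\label{eq:sep}
\dist(x,\Gamma)\ge t\,\frac{\langle a+q,\xi\rangle}{\|a+q\|}=t\,\frac{\langle a,p\rangle+\langle\nu_J,\eta\rangle}{\|a+q\|}.
\end{equation}
Let $\nu$ attain $\Theta$, and choose $\eta=\nu_J$, $p=-M^\dagger M^{\dagger\top}q$ and $a=-(I-\Pi)q$. Put $N^2=\|\nu\|^2+\|M^{\dagger\top}q\|^2$. Then $\Res(x)=tN$, and the right side of \eqref{eq:sep} equals $tN^2/\|\Pi q\|$. Thus $H\ge\Theta$.

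Finally, let $\nu$ attain $\vartheta$, with $\|q\|=1$. Choose $\eta=C_Jq$, and let $p=a$ be a unit vector in $\range M^\top$ with $\langle a,q\rangle=-\cos\vartheta$. Then $\dist(x,\Gaff)=t$. Also $x-tq\in\Gcon$ for small $t$, so $\dist(x,\Gcon)\le t$. The right side of \eqref{eq:sep} equals $2t/(2\sin(\vartheta/2))$, as required.
\end{proof}

\section{The Geometry of Sparse Regression on Arbitrary Active Sets}\label{sec:lasso}

\subsection{A Two-Sided Spectral Bound}

Put $K_\Ac=G_{\Ac^c\Ac}G_{\Ac\Ac}^\dagger$ and $\Pi_\Ac=I-G_{\Ac\Ac}^\dagger G_{\Ac\Ac}$. Let $\Nc_\Ac$ consist of the nonzero $q\in\R^\Ac$ with $\sigma\circ q\ge0$ whose support $J$ has two properties: some point of $\Gamma_\Ac$ has $\beta_J=0$, and $\rank A_{\Ac\setminus J}=\rank A_\Ac$. With the conventions of Definition~\ref{def:adm}, set
\begin{equation}
\sin\vartheta_\Ac=\min_{q\in\Nc_\Ac}\frac{\|\Pi_\Ac q\|}{\|q\|},\qquad
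\Theta_\Ac=\max_{q\in\Nc_\Ac}\frac{(\|q\|^2+\|G_{\Ac\Ac}^\dagger q\|^2)^{1/2}}{\|\Pi_\Ac q\|}.
\end{equation}

\begin{theorem}[Hoffman constant for an arbitrary design]\label{thm:local}
Let $A\in\R^{n\times d}$ and $\lambda>0$ be arbitrary. For every $y$ and every feasible $\Ac$, of any size,
\begin{equation}\label{eq:upper}
H(\Gamma_\Ac)\le U_\Ac:=\Big(\|G_{\Ac\Ac}^\dagger\|^2+\frac{1+\|K_\Ac\|^2}{\lambda^2}+\Theta_\Ac^2\Big)^{1/2},
\qquad \tau(\Gamma_\Ac)\le\frac1{\sin(\vartheta_\Ac/2)}.
\end{equation}
For every $y$ outside a finite union of affine hyperplanes,
\begin{equation}\label{eq:lower}
H(\Gamma_\Ec)\ge\max\Big\{\|G_{\Ec\Ec}^\dagger\|,\frac{(1+\|K_\Ec\|^2)^{1/2}}\lambda,\Theta_\Ec\Big\}\ge\frac{U_\Ec}{\sqrt3},
\qquad \tau(\Gamma_\Ec)=\frac1{\sin(\vartheta_\Ec/2)}.
\end{equation}
The terms containing $1/\lambda$ are omitted when there is no inactive index.
\end{theorem}

\begin{proof}
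Since $\ker G_{\Ac\Ac}=\ker A_\Ac$, we have $K_\Ac G_{\Ac\Ac}=G_{\Ac^c\Ac}$. The product of $M_\Ac$ with
\begin{equation}\label{eq:pinv}
\begin{pmatrix}G_{\Ac\Ac}^\dagger&0\\ -K_\Ac/\lambda&I/\lambda\end{pmatrix},
\end{equation}
in either order, is therefore $\diag(I-\Pi_\Ac,I)$. The four Penrose identities follow. So \eqref{eq:pinv} is $M_\Ac^\dagger$, and $\Pi=\diag(\Pi_\Ac,0)$. The two block rows of \eqref{eq:pinv} have norms $\|G_{\Ac\Ac}^\dagger\|$ and $(1+\|K_\Ac\|^2)^{1/2}/\lambda$. The norm $\|M_\Ac^\dagger\|$ lies between their maximum and the root of their sum of squares.

The rows of $C\Pi$ belonging to box constraints vanish, so admissible multipliers involve only sign constraints. The rows belonging to $J\subseteq\Ac$ are dependent exactly when some nonzero vector $A_\Ac^\top w$ is supported in $J$. This happens exactly when $\rank A_{\Ac\setminus J}<\rank A_\Ac$. Hence $\nu\mapsto\sigma\circ\nu$ identifies $\Nc$ with $\Nc_\Ac$. Also $M_\Ac^{\dagger\top}(q,0)=(G_{\Ac\Ac}^\dagger q,0)$. Thus $\Theta=\Theta_\Ac$ and $\vartheta=\vartheta_\Ac$, and Proposition~\ref{prop:additive} gives \eqref{eq:upper}.

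It remains to show that $\Gamma_\Ec$ is nondegenerate outside finitely many hyperplanes. No box constraint is tight, by the definition of $\Ec$. Degeneracy therefore means that some solution $\hat\beta$ has a support $T\subseteq\Ec$ with $\rank A_T<\rank A_\Ec$. For each such pair of index sets, fix a vector $w=A_\Ec v\ne0$ orthogonal to the columns of $A_T$. The KKT conditions give
\[
\langle w,y\rangle=\langle w,y-A\hat\beta\rangle=n\lambda\langle v,\sigma\rangle .
\]
This confines $y$ to a hyperplane determined by $(T,\Ec,\sigma)$, and there are finitely many such triples.
\end{proof}

Under the assumptions of~\citep{cmy} we have $\Theta_\Ac=0$. The upper bound in \eqref{eq:cmy} then holds for the full system, without the maximum with $1$ in \eqref{eq:product}. In that case the factor $\sqrt3$ in \eqref{eq:lower} improves to $\sqrt2$.

\subsection{Bounding the Non-Uniqueness Term}

The new term can be bounded by the curvature and interaction of sparse subsets of $\Ac$, or by a beta-min quantity. The first estimate is of the basis type in~\citep{pvzchi}. The second follows Robinson's use of a Slater point~\citep{robinson}.

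\begin{bound}[Basis and beta-min bounds]\label{bound:theta}
Let $\Ac\neq\emptyset$ be feasible.
\begin{enumerate}
\item[(i)] Let $T\subseteq\Ac$ range over the column bases of $A_\Ac$, and put $\chi_T^2=1+\|G_{\Ac\setminus T,T}G_{TT}^{-1}\|^2$. Then $\tau(\Gamma_\Ac)\le2\max_T\chi_T$ and $\Theta_\Ac^2\le\max_T(\chi_T^2+\|G_{TT}^{-1}\|^2)$.
\item[(ii)] Suppose a solution $\beta^\circ$ has support $\Ac$, and put $R=\sqrt2\,\|\beta^\circ\|_1/\min_{j\in\Ac}|\beta_j^\circ|$. Then $\tau(\Gamma_\Ac)\le2R$ and $\Theta_\Ac^2\le R^2(1+\|G_{\Ac\Ac}^\dagger\|^2)$.
\end{enumerate}
\end{bound}

\begin{proof}
We may assume $\Nc_\Ac\ne\emptyset$, so that $\tau\le2/\sin\vartheta_\Ac$. Let $q\in\Nc_\Ac$ and $\xi=\Pi_\Ac q$.

For (i), choose a basis $T$ disjoint from $\supp q$. The vector $\xi-q$ lies in $\range G_{\Ac T}$ and agrees with $\xi$ on $T$. Hence $q=\xi-G_{\Ac T}v$ with $v=G_{TT}^{-1}\xi_T$, which gives $\|q\|\le\chi_T\|\xi\|$. Moreover $G_{\Ac\Ac}^\dagger q=-(I-\Pi_\Ac)(v,0)$ has norm at most $\|G_{TT}^{-1}\|\|\xi\|$.

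For (ii), choose a solution $\beta$ supported in $\Ac$ that vanishes on $\supp q$. Then $\beta^\circ_\Ac-\beta_\Ac\in\ker A_\Ac$. The two solutions lie in one orthant and have equal $\ell_1$ norms, so
\[
\|q\|\min_{j\in\Ac}|\beta_j^\circ|\le\langle q,\beta_\Ac^\circ-\beta_\Ac\rangle=\langle\xi,\beta_\Ac^\circ-\beta_\Ac\rangle\le\sqrt2\,\|\beta^\circ\|_1\|\xi\|.\qedhere
\]
\end{proof}

\begin{example}[The new term is needed, and it is additive]
Let $n=2$ and $0<\varepsilon,\lambda<1$. Let $A/\sqrt2$ have columns $(1,-1)$, $(1,1)$, $(1,1-\varepsilon)$, $(0,0)$, and let $y/\sqrt2=(1+\lambda,1-\varepsilon/2)$. Then $\Ec=\{1,2,3\}$, and the solutions form the segment from $(0,\frac12,\frac12)$ to $(\frac\varepsilon4,1-\frac\varepsilon4,0)$. The system is nondegenerate, with $\|G_{\Ec\Ec}^\dagger\|\le\frac12$ and $K_\Ec=0$. The kernel of $A_\Ec$ is spanned by $(\frac\varepsilon2,1-\frac\varepsilon2,-1)$, so $\tau\asymp\Theta_\Ec\asymp1/\varepsilon$. Theorem~\ref{thm:local} gives $H\asymp1/\varepsilon+1/\lambda$. The product bound \eqref{eq:product} is of order $1/(\varepsilon\lambda)$ even with the exact value of $\tau$.
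\end{example}

\subsection{General Position and Noise Do Not Control the Constant}

One might hope that large constants require either a singular design or a carefully chosen response. The next result rules this out.

\begin{proposition}[Exponential ill-conditioning under Gaussian noise]\label{prop:tent}
Let $n\ge3$, $d=2n-1$ and $\lambda=1$. There are a design $A$ with column norms in $[\sqrt n,3\sqrt n]$ and a vector $\bar y$ with $\|\bar y\|\le3n^{3/2}$ such that the following hold for $y\sim N(\bar y,I_n)$.
\begin{enumerate}
\item[(i)] With probability at least $1-2ne^{-n/128}$, we have $\Ec=[d]$ and $H(\Gamma_\Ec)\le97n$.
\item[(ii)] Arbitrarily close to $A$ there are designs in general position for which $H(\Gamma_\Ec)\ge\|G_{\Ec\Ec}^{-1}\|\ge2^{n-2}$ with probability at least $1-3ne^{-n/128}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:tent}.
\end{proof}

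\section{Global Hoffman Bounds from Random Column Lengths}\label{sec:global}

Randomness in the column lengths has a very different effect from randomness in the response. We write $A=\bar A\diag(s)$, where $\bar A$ is fixed and $s$ is random.

\begin{assumption}[Random lengths]\label{assum:lengths}
The vector $s$ has a density $\pi$ on $(0,\infty)^d$ that satisfies one of the following conditions. Each condition defines a number $P_t$ for $t>1$.
\begin{enumerate}
\item[(a)] For some $L>1$, the function $\pi(s)\prod_js_j^L$ is nondecreasing in each coordinate. Put $P_t=(1-1/t)^L$.
\item[(b)] The density is $C^1$ and $\Ic:=\int\max_j[-s_j\partial_j\pi(s)]_+\,ds$ is finite. Put $P_t=1-\Ic/(t-1)$.
\end{enumerate}
\end{assumption}

The basic example of (a) is the \emph{Pareto law with exponent $L$}, under which the $s_j$ are independent with density $(L-1)s^{-L}$ on $[1,\infty)$. For large $L$, a typical $s_j$ equals $1+O(1/L)$.

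\begin{theorem}[Global bound for arbitrary column directions]\label{thm:global}
Let $\bar A\in\R^{n\times d}$, $y\ne0$, $\lambda>0$ and $t>1$ be arbitrary, and let $s$ satisfy Assumption~\ref{assum:lengths}. Put
\begin{equation}
B=\frac{\|y\|^2}{4n\lambda^2},\qquad Q=2(t+3)B .
\end{equation}
With probability at least $P_t$, the LASSO with design $A=\bar A\diag(s)$ has a unique solution $\hat\beta$, and the following hold.
\begin{enumerate}
\item[(i)] The support $\hat\Ac$ of $\hat\beta$ satisfies
\begin{equation}
\|G_{\hat\Ac\hat\Ac}^{-1}\|\le tB,\qquad H(\Gamma_{\hat\Ac})\le\Big(t^2B^2+\frac{1+tB\|G\|}{\lambda^2}\Big)^{1/2}.
\end{equation}
\item[(ii)] Every $\beta$ with $F(\beta)\le F(0)$ satisfies
\begin{equation}\label{eq:qg}
\|\beta-\hat\beta\|^2\le Q\,(F(\beta)-F^*).
\end{equation}
\item[(iii)] For every such $\beta$ and every $g\in\partial\|\beta\|_1$, the KKT residual $r=G\beta+\lambda g-A^\top y/n$ satisfies
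\begin{equation}
\|\beta-\hat\beta\|\le Q\|r\|,\qquad \|g-\hat g\|\le\frac{1+\sqrt{Q\|G\|}}\lambda\,\|r\| .
\end{equation}
\end{enumerate}
\end{theorem}

In case (a) we have $P_t\ge1-L/t$, so $t=L/\delta$ gives \eqref{eq:intro}. Some restriction on $\beta$ is necessary when $d>n$, because the residual stays bounded along $\ker A$.

\subsection{A Measure Estimate for Quadratic Growth}

The proof adapts the contact-set argument behind the Alexandrov--Bakelman--Pucci estimate~\citep{cc,savin}. In place of paraboloids we use the logarithmic penalty, whose linearization is a reweighted $\ell_1$ norm~\citep{cwb}. The resulting map moves $\log s$ by an amount whose $\ell_1$ norm is controlled by the value of the penalty. This is why the dimension does not appear.

Let $\varphi(x)=x-\log(1+x)$ for $x>-1$. This function is strictly convex, and
\begin{equation}\label{eq:phi}
\varphi(x)=\frac{x^2}2+O(|x|^3)\quad(x\to0),\qquad \varphi(x)\ge\frac{x^2}{2(1+[x]_+)} .
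\end{equation}

\begin{lemma}[Measure of the set of quadratic growth]\label{lem:abp}
Let $h:[0,\infty)^d\to[0,\infty)$ be continuous, and put $\Phi_s(p)=h(p)+\sum_jp_j/s_j$. Suppose that, for every $s\in(0,\infty)^d$, every minimizer of $\Phi_s$ satisfies $\sum_jp_j/s_j\le\Lambda$, where $\Lambda>0$. Let $t>1$ and $\kappa=1/(t\Lambda)$. Let $\Gc$ be the set of $s$ for which $\Phi_s$ has a minimizer $\hat p$ with
\begin{equation}\label{eq:good}
\Phi_s(p)-\Phi_s(\hat p)\ge\frac1\kappa\sum_j\varphi\Big(\kappa\,\frac{p_j-\hat p_j}{s_j}\Big)\qquad\text{for all }p\ge0 .
\end{equation}
Under Assumption~\ref{assum:lengths}, $\mathbb P(s\in\Gc)\ge P_t$.
\end{lemma}

\begin{proof}
The arguments of $\varphi$ in \eqref{eq:good} are at least $-1/t$, so the condition is well defined. For $s\in\Gc$ the minimizer $\hat p(s)$ is unique. Since $0\le\hat p(s)\le\Lambda s$, we can pass to the limit in \eqref{eq:good} along subsequences. Thus $\Gc$ is closed in $(0,\infty)^d$. For $0\le u\le\kappa$ define
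\begin{equation}
T_u:\Gc\to(0,\infty)^d,\qquad T_u(s)=s-u\,\hat p(s).
\end{equation}
For $u>0$ and $x\in(0,\infty)^d$, put $\Psi_{u,x}(p)=h(p)+u^{-1}\sum_j\log(x_j+up_j)$. Whenever $s=x+u\bar p$ with $\bar p\ge0$, direct substitution gives
\begin{equation}\label{eq:identity}
\Psi_{u,x}(p)-\Psi_{u,x}(\bar p)=\Phi_s(p)-\Phi_s(\bar p)-\frac1u\sum_j\varphi\Big(u\,\frac{p_j-\bar p_j}{s_j}\Big).
\end{equation}

\emph{Step 1: $T_\kappa$ is onto.} Fix $x\in(0,\infty)^d$. The function $\Psi_{\kappa,x}$ is continuous and coercive, so it has a global minimizer $\bar p$. Put $s=x+\kappa\bar p$. By \eqref{eq:identity} and $\varphi\ge0$, the point $\bar p$ minimizes $\Phi_s$ and satisfies \eqref{eq:good}. Hence $s\in\Gc$ and $T_\kappa(s)=x$.

\emph{Step 2: $T_u$ is injective for $0<u<\kappa$.} For $z\ne0$, the quotient $\varphi(uz)/u$ is strictly increasing in $u$. By \eqref{eq:good} and \eqref{eq:identity}, $\hat p(s)$ is therefore the unique minimizer of $\Psi_{u,T_u(s)}$. So $T_u(s)$ determines $\hat p(s)$, and hence $s$.

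\emph{Step 3: the Jacobians decrease in $u$.} Let $s,s'\in\Gc$ and $\Delta=\hat p(s')-\hat p(s)$. Apply \eqref{eq:good} at each point to the minimizer of the other, and add the two inequalities:
\begin{equation}\label{eq:mono}
\sum_j\Delta_j\Big(\frac1{s_j}-\frac1{s_j'}\Big)\ge\frac1\kappa\sum_j\Big[\varphi\Big(\frac{\kappa\Delta_j}{s_j}\Big)+\varphi\Big(-\frac{\kappa\Delta_j}{s_j'}\Big)\Big].
\end{equation}
On a compact subset of $\Gc$ the vector $\Delta$ is bounded, so by \eqref{eq:phi} the right side is at least a constant times $\|\Delta\|^2$. Hence $\hat p$ is Lipschitz on each compact subset of $\Gc$, and extends from it to a Lipschitz map on $\R^d$.

By the theorems of Rademacher and Lebesgue, almost every $s\in\Gc$ is a density point of $\Gc$ at which $\hat p$ has a derivative $D$ relative to $\Gc$. At such a point, put $S=\diag(s)$ and $W=S^{-1}DS$. For any $v\in\R^d$ there are points $s'=s+\varepsilon Sv+o(\varepsilon)$ in $\Gc$ as $\varepsilon\downarrow0$. Dividing \eqref{eq:mono} by $\varepsilon^2$ gives, in the limit,
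\begin{equation}
\langle Wv,v\rangle\ge\kappa\|Wv\|^2 .
\end{equation}
It follows that $\|(I-uW)v\|^2$ is nonincreasing in $u\in[0,\kappa]$ for every $v$. The determinant is monotone on positive semidefinite matrices. So the Jacobian $J_u=|\det(I-uD)|=|\det(I-uW)|$ of $T_u$ satisfies
\begin{equation}\label{eq:jac}
J_\kappa\le J_u\le1\qquad(0\le u\le\kappa).
\end{equation}

\emph{Step 4: change of variables.} The area formula~\citep[Section 3.3]{eg}, applied on an exhaustion of $\Gc$ by compact sets, states that
\[
\int_\Gc f(T_u(s))J_u(s)\,ds=\int f(x)\,\#T_u^{-1}(x)\,dx
\]
for every Borel function $f\ge0$. By Step 1,
\begin{equation}\label{eq:area}
1\le\int_\Gc\pi(T_\kappa(s))J_\kappa(s)\,ds .
\end{equation}
In case (a),
\[
\pi(T_\kappa(s))\le\pi(s)\prod_j\Big(1-\frac{\kappa\hat p_j}{s_j}\Big)^{-L}\le\pi(s)\,(1-\kappa\Lambda)^{-L}.
\]
With \eqref{eq:jac} and \eqref{eq:area}, this gives $\mathbb P(s\in\Gc)\ge(1-1/t)^L$.

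In case (b), put $m(x)=\max_j[-x_j\partial_j\pi(x)]_+$. Then
\[
\frac{d}{du}\pi(T_u(s))\le m(T_u(s))\sum_j\frac{\hat p_j}{s_j-u\hat p_j}\le\frac\Lambda{1-\kappa\Lambda}\,m(T_u(s)).
\]
Integrate in $u$, insert the result in \eqref{eq:area}, and use \eqref{eq:jac}:
\[
1\le\mathbb P(s\in\Gc)+\frac\Lambda{1-\kappa\Lambda}\int_0^\kappa\!\int_\Gc m(T_u(s))J_u(s)\,ds\,du .
\]
By Step 2 and the area formula, the inner integral is at most $\Ic$. The last term is thus at most $\Ic/(t-1)$.
\end{proof}

\subsection{Proof of the Global Bound}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Define the continuous function
\[
h(p)=\min_{\sigma\in\{\pm1\}^d}\frac1{2n}\big\|\bar A(\sigma\circ p)/\lambda-y\big\|^2 .
\]
Then $\Phi_s(p)$ is the minimum of $F(\beta)$ over all $\beta$ with $\lambda\,s\circ|\beta|=p$. The KKT conditions show that every solution satisfies
\begin{equation}\label{eq:pen}
\lambda\|\hat\beta\|_1=\frac1n\langle A\hat\beta,y-A\hat\beta\rangle\le\frac{\|y\|^2}{4n}=\lambda^2B .
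\end{equation}
So Lemma~\ref{lem:abp} applies with $\Lambda=\lambda^2B$, and $\kappa\lambda^2=1/(tB)$. Fix $s\in\Gc$ and any solution $\hat\beta$. For all $\beta$,
\begin{equation}\label{eq:growth}
F(\beta)-F^*\ge\frac1\kappa\sum_j\varphi\big(\kappa\lambda(|\beta_j|-|\hat\beta_j|)\big).
\end{equation}
With $\Delta=\beta-\hat\beta$, the KKT conditions also give the identity
\begin{equation}\label{eq:expand}
F(\beta)-F^*=\tfrac12\Delta^\top G\Delta+\lambda\sum_j(|\beta_j|-\hat g_j\beta_j).
\end{equation}

\emph{Proof of (ii).} If $F(\beta)\le F(0)$, then $\|\beta\|_\infty\le2\lambda B$. By \eqref{eq:phi} and \eqref{eq:growth},
\[
\big\||\beta|-|\hat\beta|\big\|^2\le2\Big(tB+\frac{\|\beta\|_\infty}\lambda\Big)(F(\beta)-F^*)\le2(t+2)B\,(F(\beta)-F^*).
\]
Let $N=\{j:\beta_j\hat\beta_j<0\}$. By \eqref{eq:expand}, $2\lambda\sum_{j\in N}|\beta_j|\le F(\beta)-F^*$. By \eqref{eq:pen}, $\|\hat\beta\|_\infty\le\lambda B$. Hence
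\[
\|\Delta\|^2-\big\||\beta|-|\hat\beta|\big\|^2=4\sum_{j\in N}|\beta_j\hat\beta_j|\le2B\,(F(\beta)-F^*).
\]
Adding the two estimates proves \eqref{eq:qg}. In particular the solution is unique.

\emph{Proof of (i).} Take $\beta=\hat\beta+\varepsilon v$ with $v$ supported on $\hat\Ac$. For small $\varepsilon$ the sum in \eqref{eq:expand} vanishes. Comparing with \eqref{eq:growth} as $\varepsilon\to0$ gives $v^\top Gv\ge\|v\|^2/(tB)$. Thus $\|G_{\hat\Ac\hat\Ac}^{-1}\|\le tB$ and $\Theta_{\hat\Ac}=0$. Since $K_{\hat\Ac}=(A_{\hat\Ac}^\dagger A_{\hat\Ac^c})^\top$, we have $\|K_{\hat\Ac}\|^2\le tB\|G\|$. Now apply \eqref{eq:upper}.

\emph{Proof of (iii).} Since $r\in\partial F(\beta)$, convexity gives $F(\beta)-F^*\le\|r\|\|\Delta\|$. With \eqref{eq:qg}, this yields $\|\Delta\|\le Q\|r\|$. Next, $r=G\Delta+\lambda(g-\hat g)$ and $\langle g-\hat g,\Delta\rangle\ge0$. Therefore
\[
\|G\Delta\|^2\le\|G\|\,\Delta^\top G\Delta\le\|G\|\langle r,\Delta\rangle\le Q\|G\|\|r\|^2 .
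\]
The bound on $g-\hat g$ follows from the triangle inequality.
\end{proof}

\subsection{Consequences for Deterministic and Random Designs}

\begin{corollary}[Small rescalings of any design]\label{cor:jitter}
Let $0<\varepsilon,\delta\le1$. There is a distribution on $[1,1+\varepsilon]$, depending only on $(d,\varepsilon,\delta)$, with the following property. If the columns of any design are multiplied by independent draws from it, then the conclusions of Theorem~\ref{thm:global} hold with probability at least $1-\delta$ for
\begin{equation}
t=\frac{8\log(2d/\delta)}{\varepsilon\delta}.
\end{equation}
\end{corollary}

\begin{proof}
Take the Pareto law with $L=4\log(2d/\delta)/\varepsilon$, so that $P_t\ge1-\delta/2$. Since $L\ge2$,
\[
\mathbb P(s_j>1+\varepsilon)=(1+\varepsilon)^{1-L}\le e^{-\varepsilon L/4}=\frac\delta{2d}.
\]
With probability at least $1-\delta$, the conclusions hold and all $s_j\le1+\varepsilon$. Conditioning on the latter event preserves independence and cannot lower this probability.
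\end{proof}

For the designs in Proposition~\ref{prop:tent}(ii), rescaling by factors in $[1,1+1/n]$ thus lowers the Hoffman constant from exponential to polynomial in $n$. If the design already has a smooth distribution, no rescaling is needed.

\begin{corollary}[The ordinary LASSO with a continuous design]\label{cor:random}
Suppose that $y\ne0$ almost surely and that, given $y$, the matrix $A$ has a positive $C^1$ density $f$. Put
\begin{equation}
\psi_j=1-n-\langle a_j,\nabla_{a_j}\log f\rangle,\qquad \bar\Ic=\mathbb E\max_j[\psi_j]_+ .
\end{equation}
Then the conclusions of Theorem~\ref{thm:global} hold with probability at least $1-\bar\Ic/(t-1)$. If $\log(2d)\le n$, the following estimates hold with an absolute constant $c_0$.
\begin{enumerate}
\item[(i)] Let $A=A_0+\rho Z$ and $y=A\beta^*+\sigma_0\epsilon$. Here $A_0$ is any matrix with column norms at most $\sqrt n$, the entries of $Z$ and $\epsilon$ are independent standard Gaussians, $0<\rho\le1$ and $\sigma_0>0$. Then
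\[
\bar\Ic\le c_0\sqrt{n\log(2d)}\,\Big(\frac1\rho+\frac{\|\beta^*\|_\infty}{\sigma_0}\Big).
\]
For deterministic $y$, the same bound holds without the last term.
\item[(ii)] Let the rows of $(A,y)$ be independent with a common positive $C^1$ density $f_0$ on $\R^{d+1}$. Suppose that, for $x\sim f_0$ and $j\le d$, the variable $1+x_j\partial_j\log f_0(x)$ has subexponential norm at most $\omega$. Then $\bar\Ic\le1+c_0\,\omega\sqrt{n\log(2d)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $s_j=\|a_j\|$, and condition on $y$ and the directions $a_j/s_j$. The conditional density of $s$ is proportional to $f\prod_js_j^{n-1}$, so $-s_j\partial_j\log\pi=\psi_j$. Apply Theorem~\ref{thm:global} conditionally and average.

In (i), with $z_j$ the $j$th column of $Z$,
\[
\psi_j=1+(\|z_j\|^2-n)+\frac{\langle A_0e_j,z_j\rangle}\rho-\frac{\beta_j^*}{\sigma_0}\big(\langle A_0e_j,\epsilon\rangle+\rho\langle z_j,\epsilon\rangle\big).
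\]
Each inner product, and also $\|z_j\|^2-n$, is either a centered Gaussian of variance at most $n$ or a sum of $n$ independent centered variables of bounded subexponential norm. In (ii), $1-\psi_j$ is a sum of $n$ independent copies of $1+x_j\partial_j\log f_0(x)$. These have mean $\int\partial_j(x_jf_0)=0$. Both estimates follow from Bernstein's inequality~\citep[Theorem 2.8.1]{vershynin} and a union bound over $j$.
\end{proof}

Quadratic growth gives linear convergence by a standard argument~\citep{nng}. Since \eqref{eq:qg} holds on the whole level set, the rate applies before the support is identified.

\begin{corollary}[Linear convergence from the first iteration]
On the event of Theorem~\ref{thm:global}, and for $A\neq0$, the proximal gradient iterates with step $1/\|G\|$ and $\beta^0=0$ satisfy
\begin{equation}
F(\beta^k)-F^*\le\Big(1-\frac1{2+2Q\|G\|}\Big)^k(F(0)-F^*).
\end{equation}
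\end{corollary}

\begin{proof}
The iterates satisfy $F(\beta^{k+1})\le F(x)+\frac12\|G\|\|x-\beta^k\|^2$ for all $x$, so they stay in the level set. Take $x=\beta^k+\alpha(\hat\beta-\beta^k)$ with $\alpha=1/(1+Q\|G\|)$. By convexity and \eqref{eq:qg}, the gap is multiplied by at most $1-\alpha+\alpha^2Q\|G\|/2\le1-\alpha/2$.
\end{proof}

\subsection{Tightness}

The curvature tail in Theorem~\ref{thm:global} is asymptotically attained, including the constant $1/4$ in $B$. The extremal design is a two-column version of the spiked model studied in~\citep{cmy}. The logarithm in Corollary~\ref{cor:jitter} is also necessary.

\begin{proposition}[Tightness of the global bound]\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Let $s$ follow the Pareto law with exponent $L$. For all $\lambda,x>0$,
\begin{equation}
\lim_{L\to\infty}\ \sup_{n,d,\bar A,y}\ \mathbb P\Big(\|G_{\hat\Ac\hat\Ac}^{-1}\|>\frac{LB}x\Big)=1-e^{-x}.
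\end{equation}
\item[(ii)] Let $d\ge2$ and $0<\varepsilon\le1$. Let the $s_j$ be independent draws from any atomless law on $[1,1+\varepsilon]$. There are $\bar A,y,\lambda$ such that, with probability at least $1/2$, the primal bound in Theorem~\ref{thm:global}(iii) fails for every $Q<3B\log d/(16\varepsilon)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\section{Applications to Other Losses and Polyhedral Regularizers}\label{sec:other}

Proposition~\ref{prop:additive} already allows nonseparable constraints. The global bound also extends, because Lemma~\ref{lem:abp} uses neither the quadratic loss nor separability of the penalty in $\beta$.

\begin{corollary}[Generalized $\ell_1$ penalties]\label{cor:general}
Let $\ell:\R^m\to[0,\infty)$ be convex and piecewise linear-quadratic, with $\ell(0)>0$. Let $D\in\R^{d\times m}$, let $s$ satisfy Assumption~\ref{assum:lengths}, and put $D_s=\diag(s)^{-1}D$. Consider
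\begin{equation}
F(\beta)=\ell(\beta)+\lambda\|D_s\beta\|_1 .
\end{equation}
With probability at least $P_t$, every minimizer $\hat\beta$ and every $\beta$ with $F(\beta)\le F(0)$ satisfy
\begin{equation}
\|D_s(\beta-\hat\beta)\|^2\le\frac{2(t+2)\,\ell(0)}{\lambda^2}\,(F(\beta)-F^*).
\end{equation}
\end{corollary}

\begin{proof}
Put $h(p)=\min\{\ell(\beta):\lambda|D\beta|\le p\}$. A convex piecewise linear-quadratic function that is bounded below attains its minimum. Its partial minimum is again of this type, and so is continuous on its domain~\citep[10.21, 11.16, 11.32]{rw}. Thus $h$ is continuous on $[0,\infty)^d$, and Lemma~\ref{lem:abp} applies with $\Lambda=\ell(0)\ge h(0)$.

We have $F(\beta)\ge\Phi_s(\lambda|D\beta|)$ and $\min F=\min\Phi_s$. So \eqref{eq:growth} holds with $v=D_s\beta$ and $\hat v=D_s\hat\beta$ on the right side. Optimality gives $\hat g\in\partial\|\hat v\|_1$ with $-\lambda D_s^\top\hat g\in\partial\ell(\hat\beta)$. Hence
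\[
F(\beta)-F^*\ge\lambda\sum_j(|v_j|-\hat g_jv_j).
\]
Now repeat the proof of Theorem~\ref{thm:global}(ii), using $\|v\|_\infty,\|\hat v\|_\infty\le\ell(0)/\lambda$.
\end{proof}

This covers randomly weighted versions of the fused LASSO, graph total variation, least absolute deviations and the $\ell_1$ support vector machine, all named as further targets in~\citep{cmy}. A diagonal $D$ gives the adaptive LASSO. It is observed in~\citep{cmy} that weights leave the curvature of a fixed active set unchanged. Theorem~\ref{thm:global} shows that random weights nevertheless control curvature, by changing which set is selected.

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:local} extends the two-sided estimate of~\citep{cmy} to singular and nonsparse active sets, with no loss in the factor $\sqrt3$. Theorem~\ref{thm:global} replaces a bound on one face by a bound on the whole level set, with a primal constant that can be computed from $y$, $\lambda$ and the law of the column lengths. Proposition~\ref{prop:tent} shows that no polynomial bound of this kind holds for all fixed designs, even with a noisy response.

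Several questions remain.
\begin{itemize}
\item \textbf{Exceptional responses and computation.} The lower bound \eqref{eq:lower} excludes finitely many hyperplanes. The term $\Theta_\Ac$ is a maximum over faces, and we give no efficient way to compute it. Bound~\ref{bound:theta}(ii) can be optimized by linear programming but may be loose.
\item \textbf{Adaptation to good designs.} Theorem~\ref{thm:global} is tight in the worst case. Under RE conditions and sparsity, much smaller constants can be available. A single bound covering both situations would be useful.
\item \textbf{Other norms.} Our dual estimates contain $\|G\|^{1/2}$, which can grow with $d$, in line with the Euclidean obstruction of~\citep{cmy}. The sharp analogues of Theorem~\ref{thm:global} in $\ell_1$ and $\ell_\infty$ are not determined here.
\end{itemize}

\appendix

\section{Proof of Proposition~\ref{prop:tent}}\label{app:tent}

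Mairal and Yu~\citep{my} used a recursive design to obtain exponentially long LASSO paths. The design below makes the solution follow the orbit of a tent map, and this behavior survives noise in $y$.

Index the coordinates of $\R^n$ by $0,\dots,n-1$, and put $e_n=0$. Let $A=\sqrt n\,X$, where $X$ has the columns
\[
e_0\qquad\text{and}\qquad e_0\pm e_i-\tfrac32e_{i+1}\quad(1\le i\le n-1).
\]
Call the corresponding coefficients $\beta_0$ and $\beta_i^\pm$, and call $i$ the \emph{level}. Let $\bar y=\sqrt n\,(2n,-1,\dots,-1)$ and $Y=y/\sqrt n$. Then $F(\beta)=\frac12\|X\beta-Y\|^2+\|\beta\|_1$. We work on the event $\|Y-\bar y/\sqrt n\|_\infty\le1/8$, which has probability at least $1-2ne^{-n/128}$.

Since $X^\top e_0=\mathbf 1$, any $\beta\ge0$ with $X\beta=Y-e_0$ is a solution, and its existence implies $\Ec=[d]$. For $c\in\{0,1/24\}$ define
\begin{equation}
\xi_1=Y_1,\qquad \xi_{i+1}=Y_{i+1}+\tfrac32(|\xi_i|+2c),\qquad \beta_i^\pm=[\pm\xi_i]_++c,
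\end{equation}
and $\beta_0=Y_0-1-\sum_i(|\xi_i|+2c)$. By induction $|\xi_i|\le3/2$, and hence $\beta_0\ge2n-\frac98-\frac{19}{12}(n-1)\ge1$. So $\beta\ge0$ and $X\beta=Y-e_0$.

\emph{Proof of (i).} Take $c=1/24$. The solution has all entries at least $1/24$ and $\ell_1$ norm $Y_0-1\le2n$. Thus $R\le48\sqrt2\,n$ in Bound~\ref{bound:theta}(ii). Pairing the two columns at each level shows that
\[
XX^\top\succeq e_0e_0^\top+2\sum_{i\ge1}e_ie_i^\top\succeq I ,
\]
so $\|G^\dagger\|\le1$. Hence $\Theta_\Ec\le96n$, and \eqref{eq:upper} gives $H\le97n$.

\emph{Proof of (ii).} Let $w\in\R^d$ equal $3^{-i}$ on both columns of level $i$, and $0$ on the column $e_0$. For each small $\eta>0$, fix a matrix in general position of the form
\[
X^\eta=X-\eta\,e_0w^\top+O(\eta^2).
\]
This is possible because such matrices are dense.

Take $c=0$. Almost surely all $\xi_i\ne0$, so the support $T$ of $\beta$ consists of $e_0$ and one column from each level. The matrix $X_T$ is invertible, and systems in $X_T$ are solved by forward substitution in rows $1,\dots,n-1$. In particular, the entry of $X_T^{-1}e_1$ at level $n-1$ has modulus $(3/2)^{n-2}$.

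Let $j\notin T$ have level $i$, and put $v=X_T^{-1}X_j$. The entries of $v$ are $0$ at levels $1,\dots,i-1$ and $-1$ at level $i$. At level $k>i$ the entry has modulus $2(3/2)^{k-i}$. Therefore
\[
\gamma_j:=w_j-\langle w_T,v\rangle\ge2\cdot3^{-i}\Big(1-\sum_{l=1}^{n-1-i}2^{-l}\Big)>0 .
\]
Put $r^\eta=(X_T^\eta)^{-\top}\mathbf 1$ and $\beta_T^\eta=(X_T^\eta)^{-1}(Y-r^\eta)$. Since $\mathbf 1=(X_T^\eta)^\top e_0+\eta w_T+O(\eta^2)$, we have
\[
r^\eta=e_0+\eta X_T^{-\top}w_T+O(\eta^2),\qquad \langle X_j^\eta,r^\eta\rangle=1-\eta\gamma_j+O(\eta^2)\quad(j\notin T).
\]
Also $\beta_T^\eta\to\beta_T>0$. For small $\eta$, the vector $\beta^\eta$ thus satisfies the KKT conditions for the design $\sqrt n\,X^\eta$ with every inequality strict, and $\Ec=T$. The system is then nondegenerate. Proposition~\ref{prop:additive} and \eqref{eq:pinv} give
\[
H(\Gamma_\Ec)\ge\|G_{\Ec\Ec}^{-1}\|=\|(X_T^\eta)^{-1}\|^2\longrightarrow\|X_T^{-1}\|^2\ge(9/4)^{n-2}>2^{n-2}.
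\]
This holds for almost every $y$ in the event above. By Fatou's lemma, for all sufficiently small $\eta$ the claimed bound has probability at least $1-3ne^{-n/128}$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\emph{Proof of (i).} Letting $t\to\infty$ in Theorem~\ref{thm:global} shows that $G_{\hat\Ac\hat\Ac}^{-1}$ is almost surely well defined. Taking $t=L/x$ bounds the supremum by $1-(1-x/L)^L$, which tends to $1-e^{-x}$.

For the lower bound, fix $0<x'<x$ and put $\nu=x'/L$. Take $n=3$ and $d=2$. Let $\bar A$ have columns $\sqrt3\,(e_0+\sqrt\nu\,e_j)$ for $j=1,2$, and let $y=2\sqrt3\,\lambda e_0$. Then $B=1$, and the Gram matrix of $\bar A$ is $\bar G=\mathbf 1\mathbf 1^\top+\nu I$. A positive vector $\beta$ is optimal exactly when
\[
\bar G\,(s\circ\beta)=\lambda c,\qquad c_j=2-1/s_j .
\]
This equation has a positive solution if and only if $|\log(c_1/c_2)|<\log(1+\nu)$.

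Write $s_j=\exp(E_j/(L-1))$ with independent standard exponential variables $E_j$. As $L\to\infty$, we have $L\log c_j\to E_j$ and $L\log(1+\nu)\to x'$. So the probability of a positive solution tends to $\mathbb P(|E_1-E_2|<x')=1-e^{-x'}$. On that event,
\[
\|G_{\hat\Ac\hat\Ac}^{-1}\|\ge\frac1{\nu\max_js_j^2},
\]
and the right side exceeds $L/x$ with probability tending to one. Let $x'\uparrow x$.

\emph{Proof of (ii).} Let $\gamma_m$ be the gap between the two largest of $s_1,\dots,s_m$. By exchangeability,
\[
\mathbb E\max_{j\le m}s_j-\mathbb E\max_{j\le m-1}s_j=\frac{\mathbb E\gamma_m}m .
\]
Summing gives $\sum_{m=2}^d\mathbb E\gamma_m/m\le\varepsilon$. Since $\sum_{m=2}^d1/m\ge\frac12\log d$, some $m$ has $\mathbb E\gamma_m\le2\varepsilon/\log d$. By Markov's inequality, $\gamma_m\le4\varepsilon/\log d$ with probability at least $1/2$.

Take $n=1$, $\lambda=1$ and $y=2$, so that $B=1$. Let $\bar A$ consist of $m$ ones followed by zeros. Almost surely the solution is unique and supported on the longest column. Let $k$ index the second longest column, and put $\beta=(2/s_k-1/s_k^2)e_k$. This vector minimizes $F$ along coordinate $k$, so $F(\beta)\le F(0)$. Moreover $\|\beta-\hat\beta\|\ge\beta_k\ge3/4$.

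We have $y-A\beta=1/s_k$. Choose $g_j=\min\{1,s_j/s_k\}$ for $j\le m$ and $g_j=0$ otherwise. Then $g\in\partial\|\beta\|_1$, and the KKT residual is nonzero only on the longest column, where it has modulus $\gamma_m/s_k\le\gamma_m$. Hence, with probability at least $1/2$,
\[
\frac{\|\beta-\hat\beta\|}{\|r\|}\ge\frac3{4\gamma_m}\ge\frac{3\log d}{16\varepsilon}.
\]
This proves the claim. \qed

\end{document}
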